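# Who gets the AUC? Near-optimal fair feature selection with a few extra features per label

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tang's α-fair framework shares $k$ features among $q$ labels by maximising a welfare of their mutual informations, with a $1-1/e$ guarantee. Its benefits are measured mainly by the area under the ROC curve (AUC). We ask whether AUC is harder to allocate than the information that stands in for it, and show that under a label-wise naive Bayes model it is easier. For every monotone concave Lipschitz welfare of the per-label AUCs, including macro-AUC, Tail-AUC and the worst AUC, a deterministic polynomial-time algorithm comes within $\eta$ of the best $k$-subset using $k+O(q\log^5(q/\eta))$ features. With at most $k$ features it attains the ratio $1-\tilde O(q/k)$, up to the same additive $\eta$. Both bounds are optimal up to logarithmic factors unless P = NP. In the same model, the α-fair information objective is NP-hard to approximate within some constant, even when $k$ exceeds any fixed power of $q$.

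**Keywords:** Multi-label learning; Feature selection; AUC; α-fairness; Convex relaxation; Rounding

## 1. Introduction

When several labels share one feature subset, the selection decides which labels are served. Tang [1] makes this decision explicit by maximising an α-fair welfare of the informations $I(X_S;Y_l)$. If each information is submodular, greedy selection attains $1-1/e$ of the optimum for $\alpha\ge0$. The theory in [1] links information to classification error. The reported benefits of fairness, however, appear mainly in ranking metrics, notably macro-AUC and Tail-AUC, the mean AUC of the worst tenth of the labels.

Information can be a poor guide to these metrics. Take one label with prior $p$, two features and $k=1$. The first feature fires on a small fraction $\delta$ of the positives and on no negative. It has AUC $(1+\delta)/2$ and carries at least $p\delta\ln(1/p)$ nats. The second is the label flipped with probability $\delta$. It has AUC $1-\delta$ and carries at most $p\ln(1/\delta)$ nats. For a sufficiently rare label, every increasing welfare of information selects the first.

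One might still keep information because it seems easier to optimise. This raises our question: *is it harder to share AUC among labels than to share information?* We find the opposite, as soon as the budget exceeds the number of labels by a polylogarithmic factor.

1. **Structure.** Any lottery over $k$-subsets is matched on every label's AUC, up to $\eta$, by a single subset of $k+O(q\log^5(q/\eta))$ features. The surplus depends neither on $k$ nor on the number of candidates (Theorem 1(a)).
2. **Algorithm.** With this surplus, concave welfares of the AUCs can be maximised to within $\eta$ in polynomial time. Without it, the ratio is $1-\tilde O(q/k)$ (Theorem 1(b, c)).
3. **Optimality.** A surplus of order $q$, or a relative loss of order $q/k$, is unavoidable unless P = NP (Theorem 2).
4. **Separation.** For information, the structural statement fails with four labels, and a constant loss is unavoidable even when $k\gg q$ (Theorem 3).

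## 2. Related work

**Selecting features for AUC.** The closest work is that of Chen, Esfandiari, Fu, Mirrokni and Yu [2]. For one label they prove, using Bochner's theorem, that the optimal AUC is monotone submodular under naive Bayes. They deduce the ratio $1-1/e$, which is the best published guarantee we know. Our starting identity, Eq. (3), is a form of their Fourier argument, and we claim no novelty for submodularity.

**Several submodular objectives.** The ratio $1-1/e$ is optimal even for one coverage function [3], so submodularity alone cannot give our results. For the minimum of $q$ submodular functions, this ratio can be approached when $q$ is constant [4] or $q=o(k/\log^3k)$ [5]. Matching the optimum is possible if the budget is multiplied by a logarithmic factor [6].

**Relaxation and rounding.** Askari, d'Aspremont and El Ghaoui [7] use the Shapley–Folkman lemma to show that a relaxation of the sparse naive Bayes likelihood is tight up to a few features. Applied here, such a dimension count gives a surplus of $O(q/\eta^2)$, and it is the first step of our algorithm. The main step is a walk in a subspace, in the tradition of discrepancy rounding [8, 9], with a drift that compensates for curvature. We bound the cost of the drift using dissociated sets, a standard tool of additive combinatorics [10]. Bounds on total importance play a similar role in the sparsification of codes and Cayley graphs [11, 12].

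## 3. Multi-label feature selection as fair allocation of AUC

### 3.1 Notation and background

There are $d$ finite-valued features $X_j$ and $q$ non-constant binary labels $Y_l$. Logarithms are natural, and $h$ is the binary entropy.

We assume the **label-wise naive Bayes model**. For every label $l$ there are statistics $T_{lj}(X_j)$ such that:

- they are conditionally independent given $Y_l$;
- for every $S$, the tuple $(T_{lj}(X_j))_{j\in S}$ is a sufficient statistic of $X_S$ for $Y_l$.

The input consists of the priors and the laws $P_{lj},Q_{lj}$ of $T_{lj}(X_j)$ given $Y_l=1$ and $Y_l=0$, as rational tables. Every collection of tables occurs: take independent labels and let each feature be a tuple of independent channels, one per label. Each $I(X_S;Y_l)$ is submodular in this model [13], so the greedy guarantee of [1] applies.

**Remark.** The sufficient condition stated in [1] is the case $T_{lj}(X_j)=X_j$. We weaken it because it leaves almost nothing to allocate. Let $\bar Y_l$ be the standardised label and $Z_j$ the centred one-hot encoding of $X_j$, and write $\mathbb E[Z_j\mid Y_l]=\bar Y_l u_j$. Under that condition, for distinct indices,

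$$\mathbb E[Z_i\otimes Z_j]=u_i\otimes u_j,\qquad \mathbb E[Z_i\otimes Z_j\otimes Z_m]=\mathbb E[\bar Y_l^3]\,u_i\otimes u_j\otimes u_m .$$

The left sides do not depend on $l$. If three of the $u_j$ are non-zero, these equations determine all the $u_j$ and the prior, up to exchanging the classes. Thus, once one label has three informative features, all labels have the same information and AUC functions. This is the classical identifiability of latent class models [14].

### 3.2 The AUC welfare objective

Let $\mathrm{AUC}_l(S)$ be the largest AUC for $Y_l$ of any score computed from $X_S$, with ties counted as one half. Define the *gain*

$$G_l(S)=2\,\mathrm{AUC}_l(S)-1\in[0,1].$$

Put $P=\bigotimes_{j\in S}P_{lj}$ and $Q=\bigotimes_{j\in S}Q_{lj}$. The likelihood ratio orders every pair of outcomes optimally, so

$$1-G_l(S)=\sum_{u,v}\min\{P(u)Q(v),\,Q(u)P(v)\}.\tag{1}$$

A *welfare* is a polynomial-time computable function $W:[0,1]^q\to\mathbb R$ that is concave, non-decreasing and 1-Lipschitz in the maximum norm, with $W(0)=0$. Our objective is

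$$\mathrm{OPT}_k=\max_{|S|\le k}W(G(S)),\qquad G=(G_1,\dots,G_q).\tag{2}$$

The mean of the coordinates corresponds to macro-AUC, the mean of the lowest tenth to Tail-AUC, and the minimum to max–min fairness. All three are welfares.

Up to a positive factor, the α-fair utility of [1] with smoothing $\varepsilon>0$ is $\phi_\alpha(x)=\int_0^x(1+y/\varepsilon)^{-\alpha}dy$. We write

$$\Phi^{\rm AUC}_\alpha(S)=\sum_l\phi_\alpha(G_l(S)),\qquad \Phi^{\rm I}_\alpha(S)=\sum_l\phi_\alpha\big(I(X_S;Y_l)\big).$$

For $\alpha\ge0$, the function $\Phi^{\rm AUC}_\alpha/q$ is a welfare of the gains. The function $\Phi^{\rm I}_\alpha$ is the objective of [1] on its default raw scale.

### 3.3 Theoretical properties

**Theorem 1 (Allocation with a small surplus).** There is an absolute constant $C$ such that the following holds for all $\eta\in(0,\frac12]$, with $r=Cq\ln^5(q/\eta)$.

(a) For every random subset $O$ with $\mathbb E|O|\le k$, there is a subset $S$ with $|S|\le k+r$ and $G_l(S)\ge\mathbb E\,G_l(O)-\eta$ for all $l$.

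(b) For every welfare $W$, one can find $S$ with $|S|\le k+r$ and $W(G(S))\ge\mathrm{OPT}_k-\eta$.

(c) For every welfare $W$, one can find $S$ with $|S|\le k$ and $W(G(S))\ge(1-r/k)\,\mathrm{OPT}_k-\eta$.

The algorithms are deterministic and run in time polynomial in the input size and $1/\eta$.

We prepare the proof with three lemmas and complete it in Section 4. For distributions $P,Q$, define

$$m(t)=\Big|\sum_{u:\,P(u)Q(u)>0}P(u)^{1/2+\mathrm it}\,Q(u)^{1/2-\mathrm it}\Big|^2 .$$

This function is even, takes values in $[0,1]$, and is multiplicative over products of pairs. Let $m_{lj}$ be the function of the pair $(P_{lj},Q_{lj})$, and let $\psi_{lj}=1-m_{lj}$. Let $\nu$ be the probability measure $dt/[\pi(t^2+\frac14)]$ on $(0,\infty)$.

**Lemma 1 (Frequency representation).** For all $l$ and $S$,

$$G_l(S)=\int\Big(1-\prod_{j\in S}m_{lj}(t)\Big)\,d\nu(t),\tag{3}$$

and the integrand is 2-Lipschitz in $t$. Moreover, for all real $s,t$,

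$$\sqrt{\psi_{lj}(s\pm t)}\le\sqrt{\psi_{lj}(s)}+\sqrt{\psi_{lj}(t)}.\tag{4}$$

*Proof.* For a pair of outcomes $(u,v)$, put $a=P(u)Q(v)$, $b=Q(u)P(v)$ and $w=\ln(a/b)$. All sums below run over the pairs with $ab>0$. Expanding the square gives $m(t)=\sum\sqrt{ab}\cos(tw)$. Also,

$$\min\{a,b\}=\sqrt{ab}\,e^{-|w|/2}=\sqrt{ab}\int\cos(tw)\,d\nu(t).$$

Equation (3) follows from (1) and multiplicativity. The geometric mean is at most the logarithmic mean, so $|m'|\le\sum\sqrt{ab}\,|w|\le\sum|a-b|\le2$. Applied to the product pair, this is the Lipschitz bound.

Finally,

$$1-m(t)=1-m(0)+\sum2\sqrt{ab}\,\sin^2(tw/2).$$

So $\sqrt{1-m(t)}$ is the Euclidean norm of a vector whose entries are non-negative, even and subadditive in $t$. This gives (4). ∎

**A concave relaxation.** Set

$$M=\lceil12/\eta\rceil,\qquad N=M^2,\qquad d_0=qN+1,\qquad K=5\ln d_0 .$$

Note that $M\ge24$ and $\max\{K,2M\}\le d_0$. For $i\in[N]$, let $\nu_i$ be the $\nu$-measure of $(\frac{i-1}M,\frac iM]$. Define vectors $\lambda_{li}\in[0,K]^d$ and functions $f_l$ on $[0,1]^d$ by

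$$\lambda_{lij}=\min\{K,\,-\ln m_{lj}(i/M)\},\qquad f_l(x)=\sum_{i=1}^N\nu_i\big(1-e^{-\langle\lambda_{li},x\rangle}\big).\tag{5}$$

**Lemma 2 (Accuracy).** Each $f_l$ is concave, with $f_l(0)=0$ and $0\le\partial_jf_l\le K$. For every subset $S$, we have $|f_l(\mathbf 1_S)-G_l(S)|\le4/M$.

*Proof.* The first statement is immediate from (5). In (3), replacing each $t\le M$ by the next grid point costs at most $2/M$. Discarding $t>M$ costs at most $1/(\pi M)$. The numbers $\prod_{j\in S}m_{lj}(i/M)$ and $e^{-\langle\lambda_{li},\mathbf 1_S\rangle}$ are equal unless an entry was truncated at $K$. In that case both lie in $[0,e^{-K}]$, and $e^{-K}\le1/M$. ∎

A general coverage function has a similar relaxation, which can be far from tight. The next lemma is the property that distinguishes AUC. Given $x$, define the *unsaturated frequencies* of label $l$ and the *importance* of feature $j$ by

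$$E_l=\{i\in[N]:\langle\lambda_{li},x\rangle\le K\},\qquad s_{lj}=\max_{i\in E_l}\lambda_{lij},$$

with $s_{lj}=0$ if $E_l$ is empty.

**Lemma 3 (Total importance).** Let $D=\log_2(N^2+1)$ and $B=2K^2D^2$. For every $x\in[0,1]^d$ and every label $l$,

$$\sum_jx_js_{lj}\le B .$$

*Proof.* Treating the cases $\psi_{lj}\le\frac12$ and $\psi_{lj}>\frac12$ separately gives

$$\psi_{lj}(i/M)\le\lambda_{lij}\le2K\,\psi_{lj}(i/M).$$

Let $E'$ be a maximal subset of $E_l$ whose subset sums are all distinct. These sums are integers in $[0,N^2]$, so $|E'|\le D$. By maximality, every $i\in E_l$ is a non-empty signed sum of distinct elements of $E'$. By (4) and the Cauchy–Schwarz inequality,

$$\psi_{lj}(i/M)\le D\sum_{i'\in E'}\psi_{lj}(i'/M).$$

Hence $s_{lj}\le2KD\sum_{i'\in E'}\lambda_{li'j}$. Multiply by $x_j$, sum over $j$, and use $\langle\lambda_{li'},x\rangle\le K$ for each $i'\in E'$. ∎

## 4. The rounding algorithm

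We move a fractional solution towards a vertex of the cube in small steps. Each step has no first-order effect on any label. Its second-order loss is repaid by slightly increasing the coordinates, and Lemma 3 makes this cheap. Progress is measured by the entropy $H(x)=\sum_jh(x_j)$.

**Parameters.** Put

$$\xi=\frac1{d_0KM},\qquad a_0=4qB\ln\frac1\xi,\qquad R=\frac{200\,d_0}{\xi^2},\qquad\gamma=\frac1{4d_0MR}.$$

Let $A$ be the set of fractional coordinates of $x$. A step is taken when $a_0<|A|\le d_0$ and all these coordinates lie in $[\xi,1-\xi]$. Directions and gradients below are restricted to $A$.

**Choice of direction.** Let $\omega_j=x_j(1-x_j)$. To each $u\in\mathbb R^A$ associate the vector $v$ with $v_j=\sqrt{\omega_j}\,u_j$. Let $U$ be the space of those $u$ for which $v$ is orthogonal to

$$\mathbf 1,\quad\nabla H(x),\quad\nabla f_1(x),\ \dots,\ \nabla f_q(x).$$

Then $\dim U\ge|A|-q-2\ge|A|/2$. With $\rho_{li}=\nu_ie^{-\langle\lambda_{li},x\rangle}$, define the positive semidefinite form

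$$C_l(u)=\sum_{i\in E_l}\rho_{li}\langle\lambda_{li},v\rangle^2,$$

and let $\tau_l$ be its trace on $\mathbb R^A$. Labels with $\tau_l=0$ have $C_l=0$ and are omitted from (6) and (7). The sum of $C_l$ over an orthonormal basis of $U$ is at most $\tau_l$. Some basis vector $u$ therefore satisfies

$$\sum_l\frac{C_l(u)}{\tau_l}\le\frac{2q}{|A|}.\tag{6}$$

**Repayment.** For this $u$, define the non-negative vector $z$ by

$$z_j=\omega_j\sum_l\frac{C_l(u)}{2\tau_l}\,s_{lj}.\tag{7}$$

> **Algorithm 1: Rounding a fractional selection $x\in[0,1]^d$**
>
> 1. While more than $d_0$ coordinates are fractional, move them in a direction that preserves $\sum_jx_j$ and all $qN$ forms $\langle\lambda_{li},x\rangle$, until another coordinate becomes integral.
> 2. Set every coordinate below $\xi$ to $0$ and every coordinate above $1-\xi$ to $1$.
> 3. If at most $a_0$ coordinates are fractional, return $S=\{j:x_j>0\}$.
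> 4. Compute $v$ and $z$ from (6) and (7), replace $x$ by $x+\gamma v+\gamma^2z$, and go to line 2.

**Proposition 1 (Rounding).** Algorithm 1 runs in polynomial time. On input $x$, it returns a subset $S$ with

$$|S|\le\|x\|_1+O(q\ln^5d_0),\qquad f_l(\mathbf 1_S)\ge f_l(x)-3/M\quad\text{for all }l .$$

*Proof.* Line 1 imposes $d_0$ linear conditions, so the required direction exists. It ends after at most $d$ moves and changes neither $\|x\|_1$ nor any $f_l(x)$. Integral coordinates never move.

*One step.* Consider line 4, and write $x'=x+\gamma v+\gamma^2z$. By Lemma 3 and (6),

$$\|z\|_1\le\frac{qB}{|A|}\le\frac1{4\ln(1/\xi)}\le1.\tag{8}$$

Since $\partial_jf_l=\sum_i\rho_{li}\lambda_{lij}$, we have

$$\tau_l=\sum_{j\in A}\omega_j\sum_{i\in E_l}\rho_{li}\lambda_{lij}^2\le\sum_{j\in A}\omega_js_{lj}\,\partial_jf_l(x).$$

The gradient and all terms of (7) are non-negative. Keeping only the term of label $l$ gives

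$$\langle\nabla f_l(x),z\rangle\ge C_l(u)/2.\tag{9}$$

Now consider the curve $\theta\mapsto x+\theta v+\theta^2z$ for $0\le\theta\le\gamma$. As $\gamma\le\xi/4$, its coordinates in $A$ stay in $[\xi/2,1-\xi/2]$. There $|h''|\le4/\xi$ and $|h'''|\le4/\xi^2$. The first two derivatives of each coordinate are bounded by $3$ and $2$. Those of each form $\langle\lambda_{li},\cdot\rangle$ are bounded by $3K\sqrt{d_0}$ and $2K$. By the chain rule, the third derivatives of $H$ and $f_l$ along the curve are bounded by $R$. Their second-order Taylor expansions thus have error at most $R\gamma^3=\gamma^2/(4d_0M)$.

For $f_l$, the first-order term vanishes. The coefficient of $\gamma^2$ is

$$\langle\nabla f_l,z\rangle-\tfrac12C_l(u)-\tfrac12\sum_{i\notin E_l}\rho_{li}\langle\lambda_{li},v\rangle^2\ \ge\ -\tfrac12e^{-K}K^2d_0\ \ge\ -\frac1{4d_0M},$$

by (9) and $e^{-K}=d_0^{-5}$. Therefore

$$f_l(x')\ge f_l(x)-\frac{\gamma^2}{2d_0M}.\tag{10}$$

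For $H$, the first-order term also vanishes. We have $h''(x_j)=-1/\omega_j$, $\|u\|_2=1$ and $|h'(x_j)|\le\ln(1/\xi)$. By (8), the coefficient of $\gamma^2$ is $-\frac12+\langle\nabla H,z\rangle\le-\frac14$. Therefore

$$H(x')\le H(x)-\gamma^2/5.\tag{11}$$

*Total loss.* After line 1, $H\le d_0\ln2$, and line 2 never increases $H$. By (11), there are at most $4d_0/\gamma^2$ steps, which is polynomially many. By (10), they cost each label at most $2/M$ in total. Line 2 costs each label at most $d_0K\xi=1/M$ in total, and line 3 costs nothing.

*Total size.* Since $v\perp\mathbf 1$, (8) and (11) show that a step increases $\|x\|_1$ by at most

$$\frac{\gamma^2qB}{|A|}\le5qB\,\frac{H(x)-H(x')}{|A|}\le5qB\int_{H(x')}^{H(x)}\frac{dy}{\max\{1,y\}}.$$

The last inequality uses $|A|\ge\max\{1,H(x)\}$. The intervals of different steps do not overlap, so the total increase is at most $5qB(1+\ln d_0)$. Line 2 adds at most $d_0\xi\le1$, and line 3 adds at most $a_0$. As $B=O(\ln^4d_0)$ and $\ln(1/\xi)=O(\ln d_0)$, the size bound follows.

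*Precision.* The estimates tolerate inverse-polynomial numerical errors. A label whose $\tau_l$ is below the tolerance can be omitted from (6) and (7), because $C_l(u)\le\tau_l$. The set $E_l$ may also include indices with $\langle\lambda_{li},x\rangle\le K+1$, at the price of doubling $B$. Polynomially many bits therefore suffice. ∎

**Proof of Theorem 1.** We have $\ln d_0=O(\ln(q/\eta))$, so we can choose $C$ such that the surplus in Proposition 1 is at most $r$. By Lemma 2, rounding any $x$ gives

$$|S|\le\|x\|_1+r,\qquad G_l(S)\ge f_l(x)-7/M\quad\text{for all }l.\tag{12}$$

(a) Take $x=\mathbb E\,\mathbf 1_O$. By concavity and Lemma 2, $f_l(x)\ge\mathbb E\,G_l(O)-4/M$. Apply (12).

(b) The function $F(x)=W(f_1(x),\dots,f_q(x))$ is concave and Lipschitz. Maximise it to within $1/M$ over $\{x\in[0,1]^d:\|x\|_1\le k\}$ by the ellipsoid method [15]. By Lemma 2, the result satisfies $F(x)\ge\mathrm{OPT}_k-5/M$. By (12), the total loss is at most $12/M\le\eta$.

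(c) If $k\le r$, return the empty set. Otherwise round $(1-r/k)x$, with $x$ as in (b). The output has at most $k$ features. Concavity and $F(0)=0$ give $F((1-r/k)x)\ge(1-r/k)F(x)$, and (12) completes the proof. ∎

## 5. Lower bounds

We use the following result [16]. There is $c_0\in(0,1)$ such that, given a 3-regular graph on $n$ vertices and an integer $k_0\in[n]$, it is NP-hard to distinguish independence number $\iota\ge k_0$ from $\iota\le k_0-c_0n$. We may assume that $n$ is large.

For every $x\in[0,1]^n$,

$$\sum_vx_v-\sum_{\text{edges }uv}x_ux_v\le\iota .\tag{13}$$

Indeed, the left side is multilinear, so it is maximised at the indicator of a vertex set. Deleting one endpoint of each edge inside that set leaves an independent set.

### 5.1 The surplus must be linear in the number of labels

**Theorem 2 (Optimality).** There is an absolute $c>0$ with the following property. Fix $\alpha\in\mathbb R$, $\varepsilon>0$ and an integer $\kappa\ge1$. Unless P = NP, no polynomial-time algorithm finds, on all instances with $k=q^\kappa$, a subset $S$ with

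$$|S|\le k+cq,\qquad\Phi^{\rm AUC}_\alpha(S)\ge\Big(1-\frac{cq}k\Big)\max_{|O|\le k}\Phi^{\rm AUC}_\alpha(O).$$

*Proof.* Create a label for each edge and one padding label, so that $n\le q\le2n$. Let $k=q^\kappa$ and $\delta=k^{-3}$.

Each vertex is a feature. It reports each of its three edge labels correctly with probability $(1+\delta)/2$, independently. By (1), an edge label has gain $\delta$ if one endpoint is selected and $(3\delta-\delta^3)/2$ if both are.

Add $k$ padding features. Each fires independently with probability $5\delta/2$ if the padding label is positive, and never otherwise. Selecting $y$ of them gives that label the gain $1-(1-5\delta/2)^y$.

Suppose that $S$ contains the vertex set $V_S$, which spans $e_S$ edges. Since $\phi_\alpha(g)=g+O(g^2)$,

$$\Phi^{\rm AUC}_\alpha(S)/\delta=\tfrac52|S|+\tfrac12\big(|V_S|-e_S\big)+O(k^2\delta),$$

and the error is at most $1$ for large $n$.

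If $\iota\ge k_0$, an independent set of size $k_0$ can be completed by padding features. The algorithm's output then has

$$\Phi^{\rm AUC}_\alpha(S)/\delta\ge\tfrac52k+\tfrac12k_0-1-3cq .$$

If $\iota\le k_0-c_0n$, then by (13) every subset of size at most $k+cq$ has

$$\Phi^{\rm AUC}_\alpha(S)/\delta\le\tfrac52k+\tfrac12k_0+1+\tfrac52cq-\tfrac12c_0n .$$

For $c=c_0/30$ and large $n$, the output distinguishes the two cases. ∎

The optimum of these instances is at least inverse-polynomial in $k$. For $\alpha\ge0$, Theorem 1 with $\eta=k^{-O(1)}$ therefore gives them the purely multiplicative ratio $1-O(q\ln^5k/k)$.

### 5.2 A small surplus does not suffice for information

A *positive detector* is a bit that can fire only when its label is $1$. A *negative detector* can fire only when its label is $0$. For a rare label, the informations of opposite detectors overlap much more than those of like detectors.

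**Lemma 4 (Opposite detectors).** Fix $\alpha\in\mathbb R$, $\varepsilon>0$ and $\theta>0$. There are a rational prior $p$ and constants $c_1,c_2\ge b>0$ with the following property. For every sufficiently large $L$, there are $L$ positive and $L$ negative detectors, conditionally independent given the label, such that the information $I$ in any $xL$ positive and $yL$ negative detectors satisfies

$$\big|\phi_\alpha(I)-(c_1x+c_2y-bxy)\big|\le\theta b.\tag{14}$$

Their firing probabilities are fixed rational multiples of $1/L$.

*Proof.* Suppose that a positive label is revealed with probability $1-e^{-s}$ and a negative label with probability $1-e^{-t}$, and that nothing is observed otherwise. With $a_1=pe^{-s}$ and $a_2=(1-p)e^{-t}$, the information is

$$I(s,t)=h(p)-(a_1+a_2)\ln(a_1+a_2)+a_1\ln a_1+a_2\ln a_2 .$$

Its derivatives at the origin are

$$I_s=p\ln\tfrac1p,\qquad I_t=(1-p)\ln\tfrac1{1-p},\qquad I_{st}=-p(1-p),$$

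$$I_{ss}=p(1-p)-I_s,\qquad I_{tt}=p(1-p)-I_t=O(p^2).$$

Let $J(s,t)=\phi_\alpha(I(\sqrt p\,s,t))$. We have $\phi_\alpha'(0)=1$ and $\phi_\alpha''(0)=-\alpha/\varepsilon$. So at the origin, as $p\to0$,

$$J_{ss}=O\big(p^2\ln\tfrac1p\big),\qquad J_{tt}=O(p^2),\qquad J_{st}=-(1+o(1))\,p^{3/2}.$$

Choose $p$ with $\sqrt p$ rational, $J_{st}<0$ and $|J_{ss}|+|J_{tt}|\le\theta|J_{st}|/2$. For a rational $\sigma>0$, put

$$c_1=\sigma J_s,\qquad c_2=\sigma J_t,\qquad b=\sigma^2|J_{st}|.$$

If $\sigma$ is small, then $c_1,c_2\ge b$. By Taylor's theorem, $J(\sigma x,\sigma y)$ is then also within $\theta b/2$ of $c_1x+c_2y-bxy$ on $[0,1]^2$.

Give the positive detectors firing probability $\sigma\sqrt p/L$ and the negative ones $\sigma/L$. Then $\phi_\alpha(I)=J(\sigma x,\sigma y)+O(1/L)$, which proves (14). ∎

**Theorem 3 (Separation).**

(a) There are $c,\eta>0$ such that, for every large $k$, some instance with four labels has a random $k$-subset $O$ with the following property. Every $S$ with $I(X_S;Y_l)\ge\mathbb E_O[I(X_O;Y_l)]-\eta$ for all $l$ has $|S|\ge(1+c)k$.

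(b) For all $\alpha\in\mathbb R$ and $\varepsilon>0$ there is $c>0$ such that the following holds for every integer $\kappa\ge1$. Unless P = NP, no polynomial-time algorithm finds, on all instances with $k\ge q^\kappa$, a subset $S$ with

$$|S|\le(1+c)k,\qquad\Phi^{\rm I}_\alpha(S)\ge(1-c)\max_{|O|\le k}\Phi^{\rm I}_\alpha(O).$$

*Proof.* (a) Apply Lemma 4 with $\alpha=0$, $\theta=1/50$ and $L=k$, and let $\eta=b/50$. Take two groups of $k$ features.

- Each feature of the first group carries positive detectors for labels 1 and 3 and a negative detector for label 4.
- Each feature of the second group carries positive detectors for labels 2 and 4 and a negative detector for label 3.

Let $O$ be one of the two groups, chosen uniformly. Suppose that $S$ meets the requirement and contains fractions $x$ and $y$ of the groups.

By (14), label 1 forces $c_1x\ge c_1/2-3b/50$, so $x\ge0.44$. Likewise, label 2 forces $y\ge0.44$. Adding the requirements of labels 3 and 4 gives

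$$(c_1+c_2)(x+y-1)\ge2bxy-6b/50\ge b/4 .$$

Since $|S|=(x+y)k$, the claim follows.

(b) Apply Lemma 4 with $\theta=c_0/10$. Create a label for each ordered pair $(u,v)$ of adjacent vertices, so that $q=3n$. Give each vertex $L=q^\kappa$ features, and let $k=k_0L$. For the label $(u,v)$, each feature of $u$ carries a positive detector and each feature of $v$ a negative detector.

Let $x_v$ be the selected fraction of the features of $v$, and put $c_3=3(c_1+c_2)\ge2b$. By (14),

$$\Big|\Phi^{\rm I}_\alpha(S)-c_3\sum_vx_v+2b\sum_{\text{edges }uv}x_ux_v\Big|\le0.3\,c_0bn .$$

If $\iota\ge k_0$, one can select all features of $k_0$ independent vertices. The algorithm's output then has value at least

$$c_3k_0-0.3\,c_0bn-cc_3n .$$

If $\iota\le k_0-c_0n$, then by (13) every subset of size at most $(1+c)k$ has value at most

$$(c_3-2b)(1+c)k_0+2b\iota+0.3\,c_0bn\le c_3k_0-1.7\,c_0bn+cc_3n .$$

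For $c=c_0b/(2c_3)$, the output distinguishes the two cases. ∎

## 6. Discussion

**Where the gain comes from.** AUC and information are both submodular in our model, but AUC has two further properties. First, it compares a positive with a negative instance, so only the modulus of each feature's transform enters (3). This yields a concave relaxation, whereas information has the saddle (14). Second, by (4), logarithmically many frequencies control all the unsaturated ones. This makes the relaxation cheap to round.

**Relation to the max–min limit.** Tang [1] shows that max–min information admits no positive approximation ratio, and the same covering obstacle applies to AUC. Theorem 1 shows that for AUC this obstacle is confined to budgets of $\tilde O(q)$ features, up to the additive error. Above that size, full fairness has the same guarantee as the utilitarian objective.

**Limitations.** The results concern the optimal scorer for known tables, and we report no experiments. Some independence assumption is needed, since AUC maximisation is hard to approximate for general distributions [2]. The lower bounds use features with several channels, so they concern the label-wise model and not the narrower condition in the Remark. The factor $\ln^5(q/\eta)$ and the running time are too large for the guarantee to be useful at the benchmark sizes of [1].

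## 7. Conclusion

Under label-wise naive Bayes, AUC can be shared among $q$ labels almost optimally with $\tilde O(q)$ additional features, under any concave welfare of the kind defined above. The linear dependence on $q$ is necessary unless P = NP. Information, which is used as its proxy, admits no such result.

**Future work.** The logarithmic gap between Theorems 1 and 2 is open, as is the best ratio for information when $k\gg q$. It would also be useful to know whether simple local search attains the guarantee of Theorem 1.
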